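\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{On generic polynomial gradient flows in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F$ be a real polynomial in two variables of fixed degree $d\geq4$, and let the plane carry its Euclidean metric. We show that, for an open set of coefficients of full measure, the gradient flow of $F$ is Morse--Smale on the Poincar\'e sphere and the principal flow lines of its maxima converge to sinks. Thus Smale's genericity theorem for gradients, and Belabbas's theorem that a flow started near a maximum selects one of two minima, both hold within this finite-dimensional family. The Morse--Smale statement was proved by Chicone for $d=3$. The proof continues a hypothetical persistent saddle connection through the space of constant metrics until the flow becomes a slow--fast system, where no such connection can exist.
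\end{abstract}

\section{Introduction}

Two genericity theorems describe where the distinguished trajectories of a gradient flow go. Smale~\cite{Sm} showed that a generic gradient is Morse--Smale; on a surface, this means that no trajectory joins two saddles. Belabbas~\cite{Be} showed that, generically, the two trajectories leaving a maximum in its most unstable direction converge to minima. He deduced that a flow started at random near the maximum reaches one of these two minima with high probability. Related alignment phenomena are studied in~\cite{BBMS}.

Both theorems are proved with perturbations supported in a small flow box. An objective function in optimization, however, is usually specified by finitely many coefficients, and its metric is fixed. A residual set of smooth functions can miss such a family entirely. So the two theorems leave open whether their conclusions hold for, say, a quartic polynomial with random coefficients.

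For general polynomial vector fields in the plane, one breaks saddle connections by rotating the field, which preserves the degree~\cite{So}. The rotation of $\nabla F$ by a small angle is a gradient only when $F$ is harmonic, so this device is not available here. Chicone~\cite{Ch} proved in 1979 that gradients of cubic polynomials are generically Morse--Smale. The structural stability of polynomial gradients was studied further in~\cite{CS,Sh}. We know of no corresponding density theorem in any degree $d\geq4$, and of no version of Belabbas's theorem in fixed degree. In this paper we prove both, in the plane, for all $d\geq4$.

\subsection{Statement of the main result}

Let $\cP_d$ be the space of real polynomials $F(x,y)$ of degree at most $d$, and let $F_k$ be the homogeneous part of $F$ of degree $k$. After a change of time, $-\nabla F$ extends analytically to the \textbf{Poincar\'e disc}, which is $\R^2$ together with a circle at infinity, and to the Poincar\'e sphere, which consists of two copies of this disc~\cite{GV}. The circle is invariant and carries the gradient flow of the restriction of $F_d$ to the unit circle.

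It is convenient to widen the terminology of~\cite{Be}, where only the first of the following two kinds of trajectory is called principal.

\begin{definition}
A \textbf{principal flow line} is a trajectory in $\R^2$ which is either
\begin{enumerate}
\item one of the two trajectories leaving a non-degenerate maximum tangentially to the eigenline of the larger eigenvalue of the linearized field, the two eigenvalues being distinct; or
\item an unstable separatrix of a hyperbolic saddle, finite or at infinity.
\end{enumerate}
A \textbf{connection} is a principal flow line that converges to a hyperbolic saddle, finite or at infinity. Its backward and forward limits are its \textbf{tail} and its \textbf{head}.
\end{definition}

\begin{theorem}\label{th:main}
Let $d\geq4$. There is an open set $\cU\subset\cP_d$, whose complement has Lebesgue measure zero, such that for $F\in\cU$ the Euclidean field $-\nabla F$ has the following properties.
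\begin{enumerate}
\item All its equilibria in the Poincar\'e disc are hyperbolic, and the eigenvalues at each maximum are distinct.
\item Every principal flow line converges to a sink.
\item It is Morse--Smale on the Poincar\'e sphere, and hence structurally stable.
\end{enumerate}
\end{theorem}

Together with~\cite{Ch} and the elementary case $d=2$, this shows that Morse--Smale gradients are generic in every degree $d\geq2$. For coercive polynomials, the theorem determines the outcome both of initialization near a maximum and of very large initialization.

\begin{corollary}\label{cor:init}
Let $F\in\cU$ with $F_d$ positive definite.
\begin{enumerate}
\item Each maximum $p$ has two associated minima $m_\pm(p)$, possibly equal, such that the proportion of the disc of radius $\delta$ about $p$ which flows to $\{m_+(p),m_-(p)\}$ tends to $1$ as $\delta\to0$.
\item There is a set of at most $d$ minima such that, for all but finitely many unit vectors $v$, the trajectory through $Rv$ converges to one of them for all large $R$.
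\end{enumerate}
\end{corollary}

\subsection{Overview of the proof}

Since $\cP_d$ is invariant under linear changes of variables, we may fix $F$ and vary a constant metric instead. Up to scale, these metrics form a disc, and the critical points do not move. If the theorem fails, some connection persists on an open subset of the disc. We follow it along a chord toward the boundary, where the flow becomes slow--fast and has no connections (Lemma~\ref{lem:ends}).

The connection must therefore break on the way. We show that it can break only at a single saddle $r$ of trace zero (Lemma~\ref{lem:break}). When it does, the principal flow line is a fixed point of the complex holonomy of $r$ for all nearby metrics. This forces a new connection along the locus where $r$ has trace zero, which is again a chord. The same alternative then applies on that chord (Lemma~\ref{lem:cont}). As there are finitely many such chords, we reach a contradiction.

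These steps require non-resonance conditions that involve all the saddles at once. We verify them by a monodromy argument in Section~\ref{sec:generic}.

\subsection{Terminology and conventions}

Maxima and minima are local. We fix $d\geq4$ and set $N=(d-1)^2$. A real or complex polynomial $F$ is \textbf{regular} if $F_d$ has $d$ distinct linear factors and all complex critical points of $F$ are non-degenerate. The partial derivatives of $F_d$ are then coprime, and $F$ has $N$ complex critical points by B\'ezout's theorem. The \textbf{null directions} of a non-degenerate critical point are the two lines on which its Hessian form vanishes. From now on, \textbf{generic} means outside a proper algebraic subset.

\section{Preliminaries}

Let $F\in\cP_d$ be regular. Let $\HH$ be the open disc of positive definite symmetric $2\times2$ matrices of trace one, and set $X_\Gamma=-\Gamma\nabla F$ for $\Gamma\in\HH$. A \textbf{chord} is an open segment joining two boundary points $ee^\top$ and $e'e'^\top$. In the \textbf{adapted coordinates} given by the basis $(e,e')$, the fields on this chord are, up to positive constants,
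\begin{equation}\label{eq:chord}
\dot x=-F_x,\qquad \dot y=-\eps F_y,\qquad 0<\eps<\infty .
\end{equation}
Exchanging $x$ and $y$ exchanges the ends of the chord.

For a saddle $r$ of $F$, let $\rho_r(\Gamma)$ be the absolute value of the ratio of the stable to the unstable eigenvalue of $X_\Gamma$. Along a chord,
\begin{equation}\label{eq:rho}
\rho_r+\rho_r^{-1}-2=\frac{(F_{xx}+\eps F_{yy})^2}{\eps\,(F_{xy}^2-F_{xx}F_{yy})}\bigg|_{r}.
\end{equation}
The set
$$L_r=\{\rho_r=1\}=\{\Gamma\in\HH\mid \tr(\Gamma\,\nabla^2F(r))=0\}$$
is the chord for which $e,e'$ span the null directions of $r$. Since the trace is linear in $\Gamma$, we have $d\rho_r\neq0$ at each point of $L_r$.

Near infinity we use the chart $m=x/y$, $w=1/y$; the half-plane $y<0$ is treated by changing the signs of both variables. After multiplication by $w^{d-2}$, system~\eqref{eq:chord} becomes
\begin{equation}\label{eq:inf}
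\dot m=-P+\eps mQ,\qquad \dot w=\eps wQ,
\end{equation}
where $P=w^{d-1}F_x$ and $Q=w^{d-1}F_y$ are polynomials in $(m,w)$. The equilibria at infinity are the real roots of the binary form
$$E_\eps=y\,\partial_xF_d-\eps x\,\partial_yF_d .$$
The eigenvalue along the circle vanishes exactly at multiple roots. The radial eigenvalue $\eps Q$ never vanishes, because $P$ and $Q$ have no common zero on $w=0$. By Euler's identity it has the sign of $F_d$.

We use two known local results. The first is the analytic strong stable manifold theorem, which goes back to Briot and Bouquet.

\begin{theorem}\label{th:curve}
Consider an analytic family of planar vector fields with an equilibrium depending analytically on the parameters. Assume that at the base parameter its eigenvalues $\mu,\mu'$ are real, with $\mu\neq0$ and $\mu'/\mu<1$. Then there is a unique analytic invariant curve tangent to the eigenline of $\mu$. For complex parameters near the base parameter, it is the graph of a holomorphic function on a fixed disc, and depends holomorphically on the parameters.
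\end{theorem}

In particular, principal flow lines and stable separatrices depend analytically on $\Gamma$ and $F$.

\begin{theorem}[Ilyashenko--Yakovenko~\cite{IY}; see also {\cite[Ch.~5]{Ro}}]\label{th:nf}
Consider a smooth family of planar vector fields with a hyperbolic saddle of ratio $\rho(\tau)$. For each finite $K$, near the saddle and for $\tau$ near $0$, the family is orbitally equivalent, by a change of coordinates of class $C^K$ jointly in the point and in $\tau$, to
$$\dot\xi=\xi,\qquad \dot\eta=-\eta\Big(\rho(\tau)+\sum_{i=1}^{M}\alpha_i(\tau)(\xi^p\eta^q)^i\Big)$$
with $\alpha_i$ of class $C^K$. Here $\rho(0)=p/q$ if $\rho(0)$ is rational, and the sum is absent otherwise.
\end{theorem}

In coordinates $(\xi,\eta)$ in which the unstable and stable separatrices are $\eta=0$ and $\xi=0$, we scale so that the chart contains the unit square. The trajectory entering at $(z,1)$, with $z>0$ small, exits at a point $(1,u)$. We call $z$ and $u$ its \textbf{entry} and \textbf{exit coordinates}, and $u=D(z)$ the Dulac map.

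By Theorem~\ref{th:curve}, we can also straighten the separatrices by \emph{analytic} coordinates. The complex trajectories then satisfy $\xi\,d\eta/d\xi=-\eta\,G$, with $G$ holomorphic and equal to $\rho$ at the saddle. After scaling, $G$ is close to a positive constant for $|\xi|,|\eta|\leq2$. Let $h^u$ be the holonomy of the complex separatrix $\eta=0$ along $|\xi|=1$, acting on the exit coordinate. Let $h^s$ be that of $\xi=0$ along $|\eta|=1$, acting on the entry coordinate. We orient the circles so that
$$(h^u)'(0)=e^{2\pi i\rho},\qquad (h^s)'(0)=e^{2\pi i/\rho}.$$
The following fact is classical.

\begin{lemma}\label{lem:hol}
In analytic coordinates, $D$ and $D^{-1}$ extend holomorphically, jointly with the parameters, to small sectors of any prescribed opening on the Riemann surface of the logarithm, and
$$D(e^{2\pi i}z)=h^u(D(z)),\qquad D^{-1}(e^{2\pi i}u)=h^s(D^{-1}(u)).$$
\end{lemma}

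\begin{proof}
Starting from $(z,1)$, move $\xi$ radially to the unit circle, and then along the circle through the angle $-\arg z$. On the radial part, $|\eta|$ decreases to at most a fixed positive power of $|z|$, since $\operatorname{Re}G$ is bounded below by a positive constant. On the circular part it changes by a bounded factor. This defines the extension, and adding $2\pi$ to $\arg z$ adds one turn. Exchanging $\xi$ and $\eta$ gives the statement for $D^{-1}$.
\end{proof}

\section{Proof of the main result}

\subsection{Admissible chords and admissible polynomials}

We consider unmarked chords, and chords $L_r$ \textbf{marked} by the saddle $r$. Let $\cS$ be the set of saddles of $F$ in $\R^2$ other than the mark. For $I\subset\cS$, set $\rho_I=\prod_{i\in I}\rho_i$, with $\rho_\emptyset=1$. A non-empty $I$ is \textbf{resonant} at $\eps$ if $\rho_I(\eps)\in\Q$.

In adapted coordinates, let $C=\{F_x=0\}\subset\R^2$. A \textbf{fold} is a point of $C$ where $F_{xx}=0$. A \textbf{special point} is a fold or a critical point of $F$.

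\begin{definition}
A chord, marked or not, is \textbf{admissible} if the following hold in adapted coordinates.
\begin{enumerate}
\item[(A1)] $F_{xx}F_{xy}F_{yy}\neq0$ at every real critical point other than the mark.
\item[(A2)] Whenever $I\subset\cS$ is resonant at $\eps$:
\begin{enumerate}
\item[(a)] $\rho_I'(\eps)\neq0$;
\item[(b)] for each $j\in I$, the numbers $\rho_J(\eps)$, $J\subset\cS\setminus\{j\}$, are linearly independent over $\Q$;
\item[(c)] $E_\eps$ has no multiple root.
\end{enumerate}
\item[(A3)] The coefficients of $x^d$ and $x^{d-1}y$ in $F$ are non-zero, $\partial_xF_d$ has no multiple root, $F_{xy}F_{xxx}\neq0$ at every fold, and no horizontal line contains two special points. The same holds with $x$ and $y$ exchanged.
\end{enumerate}
A regular $F\in\cP_d$ is \textbf{admissible} if every marked chord $L_r$ and almost every unmarked chord is admissible.
\end{definition}

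We record three consequences. By (A1), the eigenvalues at a maximum are distinct along an admissible chord, and the chords $L_r$ of an admissible $F$ are pairwise distinct. By (A2b), at most one set is resonant at any given $\eps$. By (A3), the forms $y\,\partial_xF_d$ and $x\,\partial_yF_d$ are coprime, and $y=0$ is not a root of $E_\eps$ for $\eps>0$.

\subsection{Absence of connections for admissible polynomials}

\begin{proposition}\label{prop:dyn}
If $F$ is admissible, then $X_\Gamma$ has no connection for almost every $\Gamma\in\HH$.
\end{proposition}

\subsubsection{How a family of connections breaks}

Fix an admissible chord and a positive analytic function $\eps(\tau)$ defined near $\tau=0$. Suppose that two equilibria depend analytically on $\tau$ and carry invariant curves as in Theorem~\ref{th:curve}, with base parameter $\tau=0$. Suppose that, for all small $\tau>0$, a given branch of the first curve and a given branch of the second are the two ends of a connection $\gamma_\tau$. If the chord is marked, we assume that the mark is the head.

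Choose transversals in $\R^2$ to these branches, close to the equilibria. Between the transversals, $F$ is uniformly bounded on $\gamma_\tau$. Since $|\nabla F|\geq1$ outside a compact set, the length of this part of $\gamma_\tau$ outside that set is bounded, so it stays in a fixed compact set. By the usual compactness of gradient trajectories, it converges, along a sequence $\cT$ of parameters tending to $0$, to a broken trajectory through $k\geq0$ critical points. These are distinct saddles in $\cS$. We label them $1,\dots,k$ in the order in which they are visited.

\begin{lemma}\label{lem:break}
If no set is resonant at $\eps(0)$, then $k=0$. If $k\geq1$ and $\eps'(0)\neq0$, then $k=1$ and $\rho_1=1$ at $\tau=0$. In that case, in an analytic chart at this saddle, the entry and exit coordinates of $\gamma_\tau$ are analytic functions of $\tau$ with simple zeros at $0$.
\end{lemma}

\begin{proof}
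Assume $k\geq1$. All asymptotics are for $\tau\to0$ in $\cT$. Write $\bar\rho_I$ for the value of $\rho_I$ at $\tau=0$, and $\lambda_I$ for the $\tau$-derivative of $\log\rho_I$ there.

\emph{Step 1: the matching equations.} Apply Theorem~\ref{th:nf} at each saddle, with $K$ large. Let $z_j,u_j>0$ be the entry and exit coordinates of $\gamma_\tau$ at saddle $j$. Let $s_j(\tau)$ be the entry coordinate of the invariant curve coming from the preceding equilibrium of the chain. Let $\tilde s_j(\tau)$ be the exit coordinate of the one going to the next equilibrium. Then $z_1=s_1$, $u_k=\tilde s_k$, $u_j=D_j(z_j)$, and
\begin{equation}\label{eq:match}
z_{j+1}=s_{j+1}+u_j\,U_j(\tau,u_j),\qquad u_j=\tilde s_j+z_{j+1}\,\tilde U_j(\tau,z_{j+1}),
\end{equation}
where $U_j,\tilde U_j$ are non-vanishing and of class $C^{K-1}$.

Each of $s_j,\tilde s_j$ is a non-vanishing $C^{K-1}$ multiple of an analytic function, namely the displacement between two analytic invariant curves on an analytic transversal. So they have orders of vanishing $n_j,\tilde n_j\in\{1,2,\dots,\infty\}$ that do not depend on $K$, and infinite order means identically zero. The orders $n_1$ and $\tilde n_k$ are finite. The leading exponents below belong to a finite list determined by these orders and by the $\bar\rho_j$, and we choose $K$ large in terms of that list.

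\emph{Step 2: expansions from both ends.} Say that $f$ has \emph{type} $(\nu,\lambda)$, where $\nu>0$, if
$$f=c\,\tau^\nu\Big(1+\sum_i c_i\tau^{\gamma_i}+\lambda\nu\,\tau\log\tau+O(\tau)\Big)$$
with $c\neq0$ and finitely many $\gamma_i\in(0,1)$. The type is determined by $f$. If $f>0$ has type $(\nu,\lambda)$, then $f^{\rho_j(\tau)}$ has type $(\nu\bar\rho_j,\lambda+\lambda_j)$. By Taylor's formula, $f\,U(\tau,f)$ has the type of $f$ for any of the factors $U$ in~\eqref{eq:match}. Adding one of the $s_j,\tilde s_j$, of order $n$, leaves the type unchanged if $\nu<n$, and gives the type $(n,0)$ if $\nu>n$.

Recall that $D_j(z)=z^{\rho_j(\tau)}$ when $\bar\rho_j$ is irrational. Induction from the tail and from the head now gives the following statements, in which $[a,b]$ is an interval of labels.
\begin{enumerate}
\item[(F)] Suppose no resonant interval ends before $j$. Then $z_j$ has type $(n_a\bar\rho_{[a,j-1]},\lambda_{[a,j-1]})$ for some $a\leq j$. If $j>1$, then $z_j-s_j\sim c\,\tau^{\mu}$, where $c\neq0$ and $\mu=n_{a'}\bar\rho_{[a',j-1]}$ for some $a'<j$.
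\item[(B)] Suppose no resonant interval starts after $j$. Then $u_j$ has type $(\tilde n_b/\bar\rho_{[j+1,b]},-\lambda_{[j+1,b]})$ for some $b\geq j$. If $j<k$, then $u_j-\tilde s_j\sim\tilde c\,\tau^{\tilde\mu}$, where $\tilde c\neq0$ and $\tilde\mu=\tilde n_{b'}/\bar\rho_{[j+1,b']}$ for some $b'>j$.
\end{enumerate}
Indeed, each use of~\eqref{eq:match} compares an irrational exponent with an integer or $\infty$, so the leading terms cannot cancel.

If no interval is resonant, (F) gives $u_k$ an irrational leading exponent, which contradicts $u_k=\tilde s_k$. This proves the first assertion.

\emph{Step 3: the resonant set is one saddle.} Assume now that $\eps'(0)\neq0$. The unique resonant set is an interval; let $j$ be its last element. Both (F) and (B) apply at $j$.

If $\bar\rho_j=p/q$, then $\xi^p\eta^q$ satisfies a scalar polynomial differential equation in the normal form. Rescale this variable by its initial value $z^p$, and rescale time by the passage time $-\log z$. This gives
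\begin{equation}\label{eq:dulac}
D_j(z)=z^{p/q}\,\Psi\big((\rho_j-\bar\rho_j)\log z,\ \alpha_1z^p\log z,\ \dots,\ \alpha_Mz^{Mp}\log z\big),
\end{equation}
with $\Psi$ analytic near $0$ and $\Psi(0)=1$. The arguments of $\Psi$ tend to $0$ when $z$ is comparable to a positive power of $\tau$.

Thus, whether or not $\bar\rho_j$ is rational, the leading exponent of $u_j$ is $\bar\rho_j$ times that of $z_j$. With $a,b$ as in (F) and (B), this reads $n_a\bar\rho_{[a,b]}=\tilde n_b$. So $[a,b]$ is the resonant set, $b=j$, and $u_j$ has type $(\tilde n_j,0)$. If $a<j$, then $\bar\rho_j$ is irrational and (F) gives $u_j$ the type $(\tilde n_j,\lambda_{[a,j]})$. This contradicts (A2a). Hence $a=j$, the ratio $\bar\rho_j$ is rational, and $z_j\sim s_j$.

\emph{Step 4: there is no other saddle.} By~\eqref{eq:dulac}, $D_j'(z)\sim\bar\rho_jz^{\bar\rho_j-1}$ for $z$ between $s_j$ and $z_j$. Therefore
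\begin{equation}\label{eq:compare}
D_j(s_j)-\tilde s_j=\tilde c\,\tau^{\tilde\mu}(1+o(1))-c'\,\tau^{\mu+(\bar\rho_j-1)n_j}(1+o(1)),
\end{equation}
with $c'\neq0$. The first term on the right is absent if $j=k$, and the second is absent if $j=1$. Both exponents are irrational. When both occur they are distinct, since their equality would read
$$n_{a'}\bar\rho_{[a',j-1]\cup[j+1,b']}+(\bar\rho_j-1)n_j\,\bar\rho_{[j+1,b']}=\tilde n_{b'},$$
contrary to (A2b). So if $k>1$, the right side of~\eqref{eq:compare} is asymptotic to a non-zero multiple of an irrational power of $\tau$. By~\eqref{eq:dulac}, the left side is a finite combination of terms $\tau^{\nu}(\log\tau)^i$ with $\nu$ rational, up to an error whose order is as high as we wish for $K$ large. This is impossible, so $k=1$.

\emph{Step 5: the ratio is one.} Pass to an analytic chart at the saddle. The entry and exit coordinates $z(\tau),u(\tau)$ of the two invariant curves are analytic at $0$, of orders $n$ and $\tilde n=n\bar\rho_1$. By continuity of $\gamma_\tau$, the identity $u=D(z)$ holds on intervals around the small elements of $\cT$. Continue it once around $\tau=0$. Lemma~\ref{lem:hol} gives $(h^u)^n(u(\tau))=u(\tau)$. Dividing by $u(\tau)$, we obtain
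$$e^{2\pi i n\rho_1(\tau)}-1=O(\tau^{\tilde n}).$$
By (A2a) the left side has a simple zero, so $\tilde n=1$. The same argument for $z=D^{-1}(u)$ gives $n=1$. Hence $\bar\rho_1=1$.
\end{proof}

\begin{remark}
The remaining case does occur in analytic families. The field $\dot\xi=\xi$, $\dot\eta=-\eta(1+\tau-\xi\eta)$ has the invariant curve $\xi\eta=\tau$, so its Dulac map sends $z=\tau$ to $u=\tau$. This is the materialization of a resonance in the sense of~\cite{IP}. We will exclude it by a global argument.
\end{remark}

\subsubsection{Continuation of free and locked connections}

\begin{definition}
A connection of $X_{\Gamma_0}$ is \textbf{free} if it persists for all $\Gamma$ near $\Gamma_0$. It is \textbf{locked} if its head is a finite saddle $r$ with $\Gamma_0\in L_r$, and the entry coordinate $z(\Gamma)$ at $r$ of the continued principal flow line satisfies
$$z\not\equiv0,\qquad h^s_\Gamma(z(\Gamma))=z(\Gamma)\quad\mbox{for all $\Gamma\in\HH$ near }\Gamma_0 .$$
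\end{definition}

This does not depend on the analytic chart, since a change of chart conjugates the holonomy. Set $\Theta(\Gamma,z)=(h^s_\Gamma(z)-z)/z$. The function $\Theta(\Gamma,0)=e^{2\pi i/\rho_r(\Gamma)}-1$ vanishes on $L_r$ with non-zero differential. For a locked connection we have $\Theta(\Gamma,z(\Gamma))\equiv0$, and differentiation gives $\partial_z\Theta(\Gamma_0,0)\neq0$. Thus $z(\Gamma)$ is the unique small solution of $\Theta=0$, and it vanishes on $L_r$. We conclude that \emph{a locked connection persists, and stays locked, along $L_r$ near $\Gamma_0$.}

\begin{lemma}\label{lem:cont}
Let $L$ be an admissible chord. Consider a continuous family of connections over an open interval of $L$ with an endpoint $\Gamma_1\in L$. Assume that either
\begin{enumerate}
\item $L$ is unmarked, the connections are free, and their tail remains hyperbolic at $\Gamma_1$; or
\item $L=L_r$ is marked, and the connections are locked with head $r$.
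\end{enumerate}
Then either the family extends through $\Gamma_1$ as a family of the same kind, or $X_{\Gamma_1}$ has a locked connection with head in $\cS$.
\end{lemma}

\begin{proof}
Let $\eps_1$ be the parameter of $\Gamma_1$.

\emph{Both ends remain hyperbolic.} Suppose not. By the assumptions, exactly one end degenerates, and it lies at infinity. It tends to a multiple root $m_1$ of $E_{\eps_1}$. The two forms defining $E_\eps$ are coprime, so near $m_1$ the equation $E_\eps=0$ reads $\eps=\varphi(m)$, with $\varphi$ analytic and non-constant and $\varphi'(m_1)=0$. Take $\tau=\pm(m-m_1)$ as parameter. By (A2c), no set is resonant at $\eps_1$, so $k=0$ in Lemma~\ref{lem:break}.

Theorem~\ref{th:curve}, applied to the radial eigenvalue, gives holomorphic invariant curves $m=W_\tau(w)$, $|w|\leq w_0$, with $W_\tau(0)=m_1\pm\tau$. Since $k=0$, the invariant curve of the other end meets the transversal $w=w_0$ at a point depending analytically on $\eps$ near $\eps_1$. That point is $W_\tau(w_0)$ for small $\tau\in\cT$, and hence for all small complex $\tau$. Now choose two distinct small complex values of $\tau$ that give the same $\eps$. The two functions $W_\tau$ solve the same differential equation and agree at $w_0$, so they are equal. But they differ at $w=0$, a contradiction.

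We may thus apply Lemma~\ref{lem:break} with $\tau=\pm(\eps-\eps_1)$.

\emph{The case $k=0$.} The principal flow line meets the transversal near the head at a point $z(\Gamma)$ that is analytic in a full neighborhood of $\Gamma_1$. Here we measure $z$ from the stable separatrix. The identity $z=0$ in the free case, or $\Theta(\Gamma,z(\Gamma))=0$ in the locked case, holds on an open subset of this neighborhood. It therefore holds throughout, and the family extends.

\emph{The case $k=1$.} Let $r'\in\cS$ be the intermediate saddle, so that $\Gamma_1\in L_{r'}$. The entry coordinate $\zeta(\Gamma)$ of the principal flow line at $r'$ is holomorphic near $\Gamma_1$ and is not identically zero. Take a small $\tau_0\in\cT$, and let $\Sigma$ be the circle $|\tau|=\tau_0$ in the complexification of $L$.

We define a holomorphic function $c(\Gamma)$ on a neighborhood of $\Sigma$ in the complex two-dimensional parameter space. In the free case, set $c=0$. In the locked case, $\partial_z\Theta(\Gamma,0)$ does not vanish identically on $L$, so it has no zero on $\Sigma$ when $\tau_0$ is small. We then let $c$ be the solution of $\Theta(\Gamma,c)=0$ that vanishes on $L$. In both cases $c$ is single-valued. Moreover, for real $\Gamma$ near $\Gamma(\tau_0)$, it is the point where the principal flow line meets the transversal near the head.

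Transport $c(\Gamma)$ backward to the exit transversal of $r'$, and call the result $u(\Gamma)$. Near $\Gamma(\tau_0)$ we have
$$\zeta(\Gamma)=D_{r'}^{-1}(u(\Gamma)).$$
By Lemma~\ref{lem:break}, $u$ winds once around $0$ along $\Sigma$. Continuing the identity along $\Sigma$ and using Lemma~\ref{lem:hol}, we find that $\zeta(\Gamma)$ is fixed by the holonomy $h^s_\Gamma$ of $r'$ on an open set of parameters. By the identity theorem, this holds in a full neighborhood of $\Gamma_1$. So the connection to $r'$ at $\Gamma_1$ is locked.
\end{proof}

\subsubsection{The ends of a chord}

\begin{lemma}\label{lem:ends}
On an admissible chord, for $\eps$ sufficiently small or sufficiently large, there is no connection whose tail differs from the mark. In particular, if the chord is unmarked, there is no connection at all for such $\eps$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to exclude a sequence of such connections $\gamma_\eps$ with $\eps\to0$. We pass to subsequences freely. System~\eqref{eq:chord} is slow--fast, with horizontal fast trajectories and attracting slow curve $C^+=C\cap\{F_{xx}>0\}$.

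\emph{Singular paths.} From a non-critical point of $C^+$, follow $C^+$ in the direction in which $F$ decreases. This motion cannot tend to a saddle, even one that is a fold. Indeed, as a function of $y$ along $C^+$, $F$ has first derivative $F_y$ and second derivative $\det\nabla^2F/F_{xx}$. Near a saddle it is concave with derivative tending to $0$, so it increases toward the saddle. Maxima are not in the closure of $C^+$. The motion therefore tends to a minimum, to infinity, or to a non-critical fold.

From such a fold, follow the outgoing horizontal trajectory. By (A3), it goes to infinity or lands at a non-special point of $C$, necessarily in $C^+$. We then repeat the construction. There are finitely many folds and $F$ decreases, so the resulting \emph{singular path} has finitely many pieces. It ends at a minimum or goes to infinity. In the latter case $F\to-\infty$ along it, because $F_d$ vanishes neither in the horizontal direction nor at a root of $\partial_xF_d$.

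We allow a singular path to begin with a horizontal piece. Trajectories whose initial points tend to the start of the path converge, as $\eps\to0$, to each compact initial part of it. This is Tikhonov's theorem together with the theorem on the jump at a fold with $F_yF_{xy}F_{xxx}\neq0$; see~\cite{MR} and~\cite[Theorem~2.1]{KS}.

\emph{Saddles at infinity.} The roots of $E_\eps$ tend to those of $y\,\partial_xF_d$, which are simple. Near $y=0$ the equilibria are nodes: in the chart $(y/x,1/x)$, both eigenvalues tend to $\partial_xF_d(1,0)\neq0$. So a saddle at infinity tends to a root $m_0$ of $P(m,0)$. Choose $\theta$, and then $w_0$, so small that $P_m$ and $Q$ do not vanish on the box $|m-m_0|\leq\theta$, $0\leq w\leq w_0$, and $P$ has opposite signs on the sides $m=m_0\pm\theta$.

For a tail, \eqref{eq:inf} shows that $Q>0$ and $P_m>0$ in the box. For a head, $Q<0$ and $P_m<0$. The two sides are thus crossed inward for small $\eps$, in forward and backward time respectively. In either case $\gamma_\eps$ meets every segment
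$$\sigma_{w_1}=\{|m-m_0|\leq\theta,\ w=w_1\},\qquad 0<w_1\leq w_0 .$$
Note that $P_m$ has the sign of $F_{xx}$.

\emph{The connection follows a singular path.} If the tail is at infinity, $\gamma_\eps$ meets $\sigma_{w_0}$, whose points flow horizontally to a non-critical point of $C^+$.

If the tail is a finite point $p$, then $F_{xx}(p)\neq0$ by (A1). If $F_{xx}(p)>0$, take a small rectangle around $p$ whose vertical sides are crossed inward. Then $\gamma_\eps$ leaves it through a horizontal side, whose points again flow to a non-critical point of $C^+$. If $F_{xx}(p)<0$, Theorem~\ref{th:curve} at $\eps=0$ shows that $\gamma_\eps$ initially converges to a horizontal trajectory leaving $p$. By (A3), this goes to infinity or lands at a non-critical point of $C^+$.

\emph{Conclusion.} If the singular path ends at a minimum, then $\gamma_\eps$ enters a small component of a sublevel set around it, and converges to that minimum. Otherwise, $F$ eventually takes values on $\gamma_\eps$ below all its critical values, so the head is at infinity. On the segments $\sigma_{w_1}$ of the head we have $F_{xx}<0$, and $F\to-\infty$ as $w_1\to0$. Choose $w_1$ so that $\sigma_{w_1}$ avoids the heights of the horizontal pieces of the path, and so that $F$ is smaller on $\sigma_{w_1}$ than at the start of the path. Then $\sigma_{w_1}$ is disjoint from the path, and a compact part of the path crosses all the levels of $F$ that meet $\sigma_{w_1}$. Since $F$ is monotone on $\gamma_\eps$, this trajectory misses $\sigma_{w_1}$ for small $\eps$, a contradiction.
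\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dyn}]
Locally in $\Gamma$, choose a point depending analytically on $\Gamma$ on each principal flow line. A connection occurs exactly when the image of one of these points at some integer time of the compactified flow lies on a local stable separatrix. The parameters with a connection therefore form a countable union of locally closed analytic sets. If this union has positive measure, one of the sets has interior, and there is a free connection at some $\Gamma_0$.

We claim that there is a segment of an admissible unmarked chord, running from a point near $\Gamma_0$ to $\partial\HH$, along which the tail stays hyperbolic. This is clear for a finite tail. For a tail at infinity, choose linear coordinates in which $X_{\Gamma_0}=-\nabla F$ and the tail is $m=w=0$. By~\eqref{eq:inf}, at this point $P=0$, $Q>0$ and $-P_m+Q<0$. Hence $m=0$ is a simple root of $E_\eps$ for all $\eps\in[0,1]$. The equation $\det(v,\Gamma\nabla F_d(v))=0$ for the equilibria at infinity makes sense on the closure of $\HH$. So the root continues as a simple root along all nearby closed segments. Almost all of these lie on admissible chords, which proves the claim.

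Continue the free connection along this segment. By Lemma~\ref{lem:ends} it cannot be continued to $\partial\HH$, so Lemma~\ref{lem:cont} yields a locked connection.

Choose an affine function $\ell$ on $\HH$ that is non-constant on each $L_r$. Given a locked connection with head $r$, continue it along $L_r$ in the direction of increasing $\ell$. Its tail is not $r$. By Lemmas~\ref{lem:ends} and~\ref{lem:cont}, we reach a point of $L_r\cap L_{r'}$, with $r'\neq r$, that has a strictly larger value of $\ell$ and carries a locked connection with head $r'$. This step can be repeated indefinitely. But the chords $L_r$ are distinct and finite in number, so they have finitely many intersection points. This is a contradiction.
\end{proof}

\subsection{Admissible polynomials are generic in measure}\label{sec:generic}

\begin{proposition}\label{prop:alg}
Almost every $F\in\cP_d$ is admissible.
\end{proposition}

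There are too few coefficients to prescribe the Hessians at all the saddles independently. We will instead move $F$ through complex polynomials to a region where one chosen Hessian can be varied freely, up to scale, while the others hardly change.

\subsubsection{Monodromy of critical points and null directions}

Let $\cZ\subset\cP_d\otimes\C$ be the space of polynomials with no terms of degree less than three. Let $\cV$ be either $\cP_d\otimes\C$ or $\cZ$. In the first case, let $\cV^\circ$ be the set of regular polynomials. In the second, let $\cV^\circ$ consist of those $F$ for which $F_3$ and $F_d$ have no multiple root and all critical points other than $0$ are non-degenerate. The origin then has multiplicity four, so there are $N-4\geq5$ non-degenerate critical points.

\begin{lemma}\label{lem:mono}
The monodromy over $\cV^\circ$ acts on the non-degenerate critical points as the full symmetric group. Moreover, for any two of them, some loop fixes all critical points and exchanges the null directions at exactly these two.
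\end{lemma}

\begin{proof}
As in~\cite{Ha}, we show that the group is doubly transitive and contains a transposition.

For distinct non-zero points $p,p'$, the map $F\mapsto(\nabla F(p),\nabla F(p'))$ sends $\cZ$ onto $\C^4$. To see this, use cubic forms if $p,p'$ are linearly independent, and use $x^3,x^4,x^2y,x^3y$ if they lie on the $x$-axis. By translation, the map is onto on $\cP_d\otimes\C$ for all $p\neq p'$. The triples $(F,p,p')$ with $p,p'$ distinct critical points, non-zero if $\cV=\cZ$, thus form a vector bundle over an irreducible base. This gives double transitivity.

Let $\cV'\subset\cV$ be defined by $F_x=F_y=F_{xy}=F_{yy}=0$ at $p=(1,0)$. It contains $y^3$, $xy^3$, $y^d$, and $G_k=(k-1)x^k-kx^{k-1}$ for $4\leq k\leq d$. So for generic $F\in\cV'$, the forms $F_3$ and $F_d$ have no multiple root, and $F_{xx}F_{yyy}\neq0$ at $p$.

Such a generic $F$ has no degenerate critical point other than $p$, and $0$ if $\cV=\cZ$. By Sard's theorem, it suffices to exhibit two elements of $\cV'$ with independent gradients at each remaining point. Where $y\neq0$, take $y^3$ and $xy^3$. On the axis $y=0$, take $(x-1)^3$ and $(x-1)^2y$ if $\cV\neq\cZ$, and take $G_4$ and $x^2(x-1)^2y$ if $\cV=\cZ$ and $d\geq5$. If $\cV=\cZ$ and $d=4$, then $F_x(x,0)$ is a non-zero constant multiple of $x^2(x-1)$, and the axis contains no other critical point.

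For small $\delta\neq0$, the polynomial $F+\delta x^2y$ lies in $\cV^\circ$. The point $p$ splits into two critical points, whose $y$-coordinates and Hessian determinants are asymptotic to non-zero multiples of $\pm\sqrt\delta$. One turn of $\delta$ transposes them. Two turns fix all critical points and change the sign of the square root of the Hessian determinant at exactly these two. This exchanges their null directions. Conjugation gives the statement for any pair.
\end{proof}

By a \emph{frame} we mean either the standard coordinates, or linear coordinates whose axes are the null directions of a non-degenerate critical point $r$, which we again call the mark. The \emph{null slopes} at a critical point are the roots $t$ of $F_{xx}+2F_{xy}t+F_{yy}t^2$.

\begin{lemma}\label{lem:slopes}
For generic $F\in\cV$ and each frame, the squares of the null slopes at the non-degenerate critical points other than the mark are finite, non-zero and pairwise distinct.
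\end{lemma}

\begin{proof}
If the statement fails, one of the excluded equalities holds identically on a component of the covering of $\cV^\circ$ that labels the critical points and their null directions. It involves at most three critical points, and there are at least five. By Lemma~\ref{lem:mono}, it then holds for every choice of these points and every labeling of their null directions.

Two points cannot identically share a null direction, since the two null directions at one of them would then coincide. As $\cV$ is invariant under linear changes of variables, this settles the case of the standard frame. In the frame of $r$, it shows that the slopes are finite, non-zero and distinct.

It remains to exclude $t=-t'$ in the frame of $r$. If $t,t'$ belong to different points, exchanging the null directions at one of them gives the same contradiction as before. If they belong to the same point, then $F_{xy}=0$ there. This says that its Hessian is orthogonal to that of $r$ for the quadratic form $\det$ on symmetric matrices. We would obtain five mutually orthogonal non-isotropic vectors in a space of dimension three, which is impossible.
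\end{proof}

\subsubsection{Separation of resonances}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
It suffices to show that, for almost every $F$, the marked chords and the unmarked chord of the standard coordinates are admissible. Indeed, applying the latter statement to $F\circ A$, $A\in GL_2(\R)$, and using Fubini's theorem, we obtain admissibility of almost every chord. Condition (A1) follows from Lemma~\ref{lem:slopes}, and (A3) is Lemma~\ref{lem:A3} in the Appendix. We prove (A2).

\emph{Reduction to an algebraic statement.} A regular real $F$ has at most $N-3$ saddles. Indeed, the index of $\nabla F$ on a large circle is that of $\nabla F_d$, so it is at least $-(d-1)$. The number of saddles is therefore at most
$$\tfrac12(N+d-1)=N-\tfrac12(d-1)(d-2)\leq N-3.$$

Let $\cX$ be the variety of regular complex polynomials with a numbering of their critical points. It is irreducible by Lemma~\ref{lem:mono}. Fix an integer $l\leq N-3$ and possibly a mark $r\leq l$, and let $\cS$ be the set of labels $1,\dots,l$ other than the mark. Fix also $I\subset\cS$, $j\in I$, a rational $c>0$, and a non-zero polynomial $R$ over $\Q$ in the variables $\rho_i$, $i\in\cS\setminus\{j\}$, of degree at most one in each. There are countably many choices of these data.

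In the corresponding frame, let $J_i(\eps)$ be the right side of~\eqref{eq:rho} at the point $i$. Call an element of $\cX$ \emph{exceptional} if there are $\eps\in\C^*$ and solutions $\rho_i$, $i\in\cS$, of $\rho_i+\rho_i^{-1}-2=J_i(\eps)$ such that $\rho_I=c$ and one of the following holds.
\begin{enumerate}
\item[(E1)] $R(\rho)\cdot\operatorname{disc}E_\eps\cdot\prod_{i\in\cS\setminus\{j\}}(\rho_i^2-1)=0$.
\item[(E2)] Condition (E1) fails, $(I,c)\neq(\{j\},1)$, and $\eps$ is a multiple root of $\psi+\psi^{-1}-2=J_j$. Here $\psi=c/\rho_{I\setminus\{j\}}$ is formed with the local holomorphic branches of the $\rho_i$.
\end{enumerate}
This defines a constructible subset of $\cX$. It is invariant under translations and addition of constants, and does not depend on the scaling or the order of the axes.

A real polynomial satisfying (A1) but not (A2), with its saddles numbered first, is exceptional for some choice of the data. The case left out of (E2) needs no attention: by~\eqref{eq:rho} and (A1), $\rho_j'\neq0$ where $\rho_j=1$. So it suffices to show that the exceptional set is not Zariski dense in $\cX$. Since $\cX$ is irreducible, it is enough to find non-exceptional elements whose underlying polynomials are Zariski dense.

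\emph{A degeneration.} Take a generic $F^*\in\cZ$ and a generic quadratic form $q$, and set $F^\delta=F^*+\delta q$. For small $\delta\neq0$ this polynomial is regular. Indeed, after rescaling by $\delta$, its four critical points near $0$ tend to those of $F^*_3+q$, which are non-degenerate by Sard's theorem. Give the critical point $0$ the label $j$. Give the other $l-1\leq N-4$ labels in $\{1,\dots,l\}$ to continuations of non-degenerate critical points of $F^*$. Write
$$J_i(\eps)=\kappa_i\frac{(1+\beta_i\eps)^2}{\eps},\qquad \kappa_i=\frac{F_{xx}^2}{F_{xy}^2-F_{xx}F_{yy}},\quad \beta_i=\frac{F_{yy}}{F_{xx}}.$$
As $\delta\to0$, the frame converges. For $i\in\cS\setminus\{j\}$, the numbers $\kappa_i,\beta_i$ have non-zero limits independent of $q$. The numbers $\kappa_j,\beta_j$ tend to those of $q$, and we can choose these freely. Below, $\kappa_i,\beta_i$ denote the limits.

Let $Z$ be the set of $\eps\in\C^*$ at which (E1) holds for $F^*$, for some choice of the $\rho_i$, $i\neq j$. We claim that $Z$ is finite. If $t_i,t_i'$ are the null slopes at $i$, then~\eqref{eq:rho} gives
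$$(\rho_i-\rho_i^{-1})^2=\Big(\frac{\kappa_i\beta_i(1+\beta_i\eps)}{\eps}\Big)^2(\eps+t_i^2)(\eps+t_i'^2).$$
By Lemma~\ref{lem:slopes}, the $\rho_i$ generate quadratic extensions of $\C(\eps)$ with disjoint non-empty sets of branch points. Hence their square-free monomials are linearly independent over $\C(\eps)$. So neither $R(\rho)$ nor $\rho_i^2-1$ vanishes identically on any branch. Next, since $\partial_xF^*_d$ and $\partial_yF^*_d$ are coprime, the greatest common divisor of $y\,\partial_xF^*_d$ and $x\,\partial_yF^*_d$ divides $xy$. The general member $E_\eps$ of their pencil therefore has no multiple root. This proves the claim.

Suppose that $F^\delta$ is exceptional along a sequence $\delta\to0$. We may assume that the corresponding values of $\eps$ tend to some $\eps_*\in\C\cup\{\infty\}$. There are three cases.

If $\eps_*=0$, then along a subsequence $\rho_i\sim(\kappa_i/\eps)^{\pm1}$, and $\rho_I=c$ forces $\prod_{i\in I}\kappa_i^{\pm1}=c$. If $\eps_*=\infty$, the same holds with $\kappa_i\beta_i^2$ in place of $\kappa_i$. Both equalities fail for generic $q$.

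If $\eps_*\in Z$, then $\rho_I=c$ places $\kappa_j(1+\beta_j\eps_*)^2$ in a finite set independent of $q$. This also fails for generic $q$.

If $\eps_*\in\C^*\setminus Z$, then (E2) holds for small $\delta$ and passes to the limit. No branch of the limiting algebraic function $\psi$ is identically $1$: it is non-constant if $|I|>1$, and equals $c\neq1$ otherwise. For generic $\beta_j$, no branch takes the value $1$ at $-1/\beta_j$, so $\eps_*\neq-1/\beta_j$. Then $\kappa_j$ is a critical value of the algebraic function
$$\eps\,(\psi+\psi^{-1}-2)/(1+\beta_j\eps)^2 .$$
This function does not depend on $\kappa_j$ and has finitely many critical values, so this case too fails for generic $q$.

Thus $F^\delta$ is non-exceptional for generic $F^*$, generic $q$, and all sufficiently small $\delta\neq0$. These polynomials are Zariski dense among those vanishing to order two at $0$. Translating them and adding constants gives a Zariski dense subset of $\cP_d\otimes\C$, as required.
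\end{proof}

\subsection{End of the proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\cU$ be the set of $F$ for which $-\nabla F$ satisfies item~1 and has no connection.

Item~1 holds for generic $F$. Indeed, generic $F$ is regular, satisfies (A1) in the standard coordinates, and has $E_1$ without multiple roots, as the example $x^d+y^d$ shows. The set of $F$ having a connection is measurable, by the description in the proof of Proposition~\ref{prop:dyn}. For $A\in GL_2(\R)$, the field $-\nabla(F\circ A)$ is linearly conjugate to $-AA^\top\nabla F$. By Propositions~\ref{prop:dyn} and~\ref{prop:alg}, it has no connection for almost every pair $(F,A)$. By Fubini's theorem, this holds for some $A$ and almost every $F$. Since $F\mapsto F\circ A$ is a linear automorphism of $\cP_d$, the set $\cU$ has full measure.

Let $F\in\cU$. Every trajectory converges to an equilibrium in both time directions. Indeed, $F$ is constant on the finite part of a limit set, so a limit set that meets $\R^2$ is a single critical point. A limit set contained in the circle at infinity is chain recurrent for the gradient flow on the circle, and is again a point. Since there is no connection, item~2 follows. Items~1 and~2 are open conditions, so $\cU$ is open.

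No arc of the circle at infinity joins two saddles. Such an arc would start where the radial eigenvalue, and hence $F_d$, is negative, and would end where it is positive; but $F_d$ decreases along it. So there are no saddle connections on the sphere. All equilibria are hyperbolic and all limit sets are equilibria, so the field is Morse--Smale, and hence structurally stable~\cite[Ch.~4]{PM}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:init}]
All radial eigenvalues at infinity are positive, so the sinks are the minima. Let $m_\pm(p)$ be the limits of the principal flow lines of $p$. Item~1 is then~\cite[Proposition~1]{Be}, whose proof is local and uses only that these lines lie in open basins.

The saddles at infinity are the minima of $F_d$ on the unit circle. There are at most $d$ of them, because $E_1$ has at most $2d$ zeros there. Every direction $v$ which is not a maximum of $F_d$ on the circle lies in the stable manifold of one of these saddles. For large $R$, the trajectory through $Rv$ therefore passes arbitrarily close to a fixed point of the unstable separatrix of that saddle. This point lies in the open basin of a minimum, which proves item~2.
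\end{proof}

\section{Summary and outlook}

We have shown that, in the plane, the coefficients of a polynomial of fixed degree suffice to put its gradient flow in general position. In particular, the max-min graph of~\cite{Be} is defined, and locally constant, for almost every polynomial with positive definite leading form.

Our proof does not extend as it stands to three or more variables. It uses the plane in two essential places: a single resonance survives in Lemma~\ref{lem:break}, and its locus in the space of metrics is a straight chord. In higher dimensions, other resonances can carry invariant manifolds, and their loci are curved.

\medskip
\noindent\textbf{Open problem.} For $n\geq3$, do the principal flow lines of the maxima of almost every polynomial of degree $d$ on $\R^n$ avoid the saddles? Is its gradient Morse--Smale?

\section{Appendix}

\begin{lemma}\label{lem:A3}
For almost every $F\in\cP_d$, condition (A3) holds in the standard coordinates and in the adapted coordinates of every $L_r$.
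\end{lemma}

\begin{proof}
Let $V\subset\cP_d$ be the subspace where the coefficients of $x,y,x^2,y^2$ vanish. We first show that almost every $F\in V$ satisfies (A3). By symmetry we need not exchange $x$ and $y$, and the conditions on $F_d$ are clearly generic. Write
$$F=\int_0^xA(s,y)\,ds+b(y),\qquad F_y=B(x,y)+b'(y),\qquad B=\int_0^xA_y(s,y)\,ds .$$
Here $A$ is any polynomial of degree at most $d-1$ with $A(0)=A_x(0)=0$, and $b'$ is divisible by $y^2$.

Drop the constraint on $A$ for a moment. A generic complex curve $A=0$ is smooth and has horizontal tangents, which are simple and at distinct heights. Also, for all but finitely many $y$, the function $B(\cdot,y)$ separates the roots of $A(\cdot,y)$. Indeed, it suffices to check this at $y=0$, and adding $cy$ to $A$ leaves the roots there unchanged while adding $cx$ to $B$. These properties are invariant under translation. Moving a point of horizontal tangency to the origin, we see that they hold for generic $A$ subject to the constraint. Adding $cy$ again shows that generically $B(x,0)\neq0$ at the non-zero roots of $A(x,0)$.

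Fix such an $A$. The folds satisfy $F_{xy}F_{xxx}\neq0$ and have distinct heights, and the origin is the only special point of height $0$. Only finitely many other heights carry a fold, or two points of $C$ with the same value of $B$. Adding $cy^2$ to $b'$ removes all critical points from these heights, except for finitely many $c$. So (A3) holds almost everywhere in $V$. The same argument without the constraint, adding constants to $b'$, shows that it holds almost everywhere in $\cP_d$.

The subset of $V$ where (A3) fails is semialgebraic, so its dimension is at most $\dim\cP_d-5$. A polynomial for which (A3) fails on some $L_r$ is obtained from an element of this subset by choosing the position of $r$ and its two null directions. This adds four parameters, so such polynomials form a set of dimension less than $\dim\cP_d$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBMS} P. B\'egout, J. Bolte, T. Mariotti and F. Silva, \emph{Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent}, arXiv:2604.11213 (2026).

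\bibitem{Be} M.-A. Belabbas, \emph{On gradient flows initialized near maxima}, arXiv:2110.03035 (2021).

\bibitem{Ch} C. Chicone, \emph{Quadratic gradients on the plane are generically Morse--Smale}, J. Differential Equations \textbf{33} (1979), 159--166.

\bibitem{CS} C. Chicone and D. S. Shafer, \emph{Quadratic Morse--Smale vector fields which are not structurally stable}, Proc. Amer. Math. Soc. \textbf{85} (1982), 125--134.

\bibitem{GV} E. A. Gonz\'alez Velasco, \emph{Generic properties of polynomial vector fields at infinity}, Trans. Amer. Math. Soc. \textbf{143} (1969), 201--222.

\bibitem{Ha} J. Harris, \emph{Galois groups of enumerative problems}, Duke Math. J. \textbf{46} (1979), 685--724.

\bibitem{IP} Yu. S. Ilyashenko and A. S. Pyartli, \emph{Materialization of Poincar\'e resonances and divergence of normalizing series}, J. Soviet Math. \textbf{31} (1985), 3053--3092.

\bibitem{IY} Yu. S. Ilyashenko and S. Yu. Yakovenko, \emph{Finitely-smooth normal forms of local families of diffeomorphisms and vector fields}, Russian Math. Surveys \textbf{46} (1991), no.~1, 1--43.

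\bibitem{KS} M. Krupa and P. Szmolyan, \emph{Extending geometric singular perturbation theory to nonhyperbolic points---fold and canard points in two dimensions}, SIAM J. Math. Anal. \textbf{33} (2001), 286--314.

\bibitem{MR} E. F. Mishchenko and N. Kh. Rozov, \emph{Differential equations with small parameters and relaxation oscillations}, Plenum Press, 1980.

\bibitem{PM} J. Palis and W. de Melo, \emph{Geometric theory of dynamical systems}, Springer, 1982.

\bibitem{Ro} R. Roussarie, \emph{Bifurcations of planar vector fields and Hilbert's sixteenth problem}, Progress in Mathematics 164, Birkh\"auser, 1998.

\bibitem{Sh} D. S. Shafer, \emph{Structure and stability of gradient polynomial vector fields}, J. London Math. Soc. (2) \textbf{41} (1990), 109--121.

\bibitem{Sm} S. Smale, \emph{On gradient dynamical systems}, Ann. of Math. \textbf{74} (1961), 199--206.

\bibitem{So} J. Sotomayor, \emph{Stable planar polynomial vector fields}, Rev. Mat. Iberoamericana \textbf{1} (1985), no.~2, 15--23.

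\end{thebibliography}
\end{document}
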